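# Vanishing stresses and displacements can trap the sequential parametric convex approximation method for trusses

Claude

*Autonomous unpublished manuscript*

**Abstract** The sequential parametric convex approximation method for robust truss design uses an upper estimate that is undefined where a stress or a displacement vanishes. We ask whether these exceptional designs can be ignored. When the subproblems are solved exactly, they cannot. On a four-bar truss with one robust displacement constraint and a single Karush-Kuhn-Tucker (KKT) point, the method converges to a non-KKT design from almost every feasible start. On the classical three-bar truss with stress constraints, loaded perpendicularly to its middle bar, non-KKT designs of arbitrarily large volume trap all nearby starts. We also give a sufficient condition for local failure that is stable under perturbation of the data. Finally, we construct an explicit upper estimate that has no singularity and needs fewer conic constraints. With it, for positive lower bounds and no upper bounds on the bar volumes, the whole sequence converges to a KKT point from every feasible start.

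**Keywords** truss optimization · robust design · sequential parametric convex approximation · jamming · global convergence

## 1 Introduction

Beck et al (2010) introduced the Sequential Parametric Convex Approximation (SPCA) method, an inner approximation scheme in the sense of Marks and Wright (1978). Canelas et al (n.d.) have applied it to trusses whose primary load $f$ is perturbed within an ellipsoid $\{Qe \mid \|e\|\le 1\}$. Their worst-case model reduces to

$$
\begin{cases}
\min\limits_{x\in\mathbb R^m}\ W(x):=\sum_{i=1}^m x_i\\
\text{s.t.}\quad g_j(x):=|f^\top K(x)^{-1}v^j|+\|Q^\top K(x)^{-1}v^j\|\le \bar v_j,\quad j=1,\dots,c,\\
\qquad\ x\ge\varepsilon .
\end{cases}\tag{$P$}
$$

Here $x_i$ is the volume of bar $i$, the stiffness matrix is $K(x)=\sum_i x_ib^i(b^i)^\top$, and the vectors $b^i$ span $\mathbb R^n$. Each $v^j\neq0$ selects a displacement or a stress, and $\bar v_j,\varepsilon>0$. We write $q^0=f$ and $q^1,\dots,q^d$ for the columns of $Q$, all assumed nonzero. The non-robust model is the case $d=0$. The feasible set is denoted by $X$. We omit the upper bound $x\le U$, which has no effect on the iterates when $U$ exceeds the initial volume.

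We call the functions $H_{j\ell}(x)=(q^\ell)^\top K(x)^{-1}v^j$ the *responses*. The method replaces each term of the form $|q^\top K(z)^{-1}v|$ by the convex upper estimate

$$
F(z,\lambda,h)=\frac\lambda2\,q^\top K(z)^{-1}q+\frac1{2\lambda}\,(v+K(z)h)^\top K(z)^{-1}(v+K(z)h),\tag{1}
$$

where $\lambda>0$ and $q^\top h=0$. At the current design $x$ the parameters are

$$
\theta=\frac{q^\top K(x)^{-1}v}{q^\top K(x)^{-1}q},\qquad \lambda=|\theta|,\qquad h=K(x)^{-1}(\theta q-v).\tag{2}
$$

Let $F_{j\ell}(z;x)$ be the resulting estimate of $|H_{j\ell}(z)|$. Once its auxiliary variables are eliminated, the subproblem $(P''_{Bk})$ of Canelas et al becomes

$$
\begin{cases}
\min\limits_{z\ge\varepsilon}\ W(z)\\
\text{s.t.}\quad G_j(z;x):=F_{j0}(z;x)+\|(F_{j\ell}(z;x))_{\ell=1}^d\|\le\bar v_j,\quad j=1,\dots,c.
\end{cases}\tag{$P_x$}
$$

A *run* is a sequence with $x^0\in X$ in which $x^{k+1}$ is an exact solution of $(P_{x^k})$. It ends only if a response vanishes at an iterate, since then $\lambda=0$. We say that a run *fails* if none of its iterates or accumulation points is a KKT point of $(P)$.

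The general convergence theorems for SPCA need parameters that are defined and continuous at all feasible points, so they do not cover designs with a vanishing response. Unless a response vanishes identically, these designs form a set of measure zero. Can they be ignored? In other words, does the method reach a KKT point from a typical start?

We show that it need not, and we give a remedy.

- Suppose that exactly one response vanishes at a nondegenerate local minimizer, namely the nominal response of an active constraint. Under a transversality condition, runs fail on open sets of starts arbitrarily near the minimizer (Theorem 1). These hypotheses survive small changes of the data.
- For a four-bar truss with one robust displacement constraint, almost every run is infinite, converges, and fails (Theorem 4).
- For a symmetric three-bar truss with stress constraints, robust or not, the method can be trapped at an arbitrarily large multiple of the optimal volume (Theorem 5).
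- With a different explicit estimate, the whole sequence converges to a KKT point for every instance of $(P)$ and every feasible start (Theorem 3). The number of cones in the subproblem drops from $m(c+d+1)+c$ to $m+c$.

Jamming of feasible descent methods is classical (Wolfe 1972). The singularity in (2) resembles that of Weiszfeld's algorithm, which does reach the optimum provided no iterate hits a singular point (Kuhn 1973). Theorem 4 shows that the corresponding statement is false here.

Our new estimate is related to the reciprocal upper bound for compliance (Svanberg 1994) and to the conservative approximations of Svanberg (2002), which are found by trial evaluations. Other feasible methods use Lipschitz constants or backtracking, together with a quadratic term in the objective (Auslender et al 2010; Bolte and Pauwels 2016; Yu et al 2021; Boob et al 2022). Ours needs none of these. The last step of our convergence proof follows the Kurdyka-Łojasiewicz arguments of Bolte and Pauwels (2016) and Yu et al (2021).

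Section 2 analyzes the original method near a vanishing response. Section 3 presents the new approximation, Section 4 treats the two trusses, and Section 5 concludes.

## 2 General analysis of the algorithm

Let $\mathcal A=\{tf+Qe\mid |t|\le1,\ \|e\|\le1\}$, so that $g_j(x)=\max_{a\in\mathcal A}a^\top K(x)^{-1}v^j$. For a design $x$ and a load $a$, put $\sigma_i(a)=(b^i)^\top K(x)^{-1}a$. A point $x\in X$ is a KKT point of $(P)$ if there are $\mu_j\ge0$ and $a^j\in\mathcal A$ such that

$$
\mu_j\big((a^j)^\top K(x)^{-1}v^j-\bar v_j\big)=0,\qquad
\sum_j\mu_j\sigma_i(a^j)\sigma_i(v^j)\le1,\ \text{ with equality if }x_i>\varepsilon.\tag{3}
$$

By the formula for the subdifferential of a maximum, this is the KKT condition in the sense of Clarke used by Canelas et al.

For designs $x,z>0$ and $\Delta=K(z)-K(x)$, define

$$
L_{q,v}(z;x)=\sum_i(2x_i-z_i)\sigma_i(q)\sigma_i(v),\qquad R_a(z;x)=a^\top K(z)^{-1}a-L_{a,a}(z;x).
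$$

Thus $L_{q,v}$ is the linearization of $q^\top K(\cdot)^{-1}v$ at $x$, and $R_a$ is convex in $z$.

**Lemma 1** *Let $u=K(x)^{-1}q$ and $w(\cdot)=K(\cdot)^{-1}v$. Then*

$$
q^\top K(z)^{-1}v=L_{q,v}(z;x)+(\Delta u)^\top K(z)^{-1}\Delta w(x),\tag{4}
$$

$$
R_v(z;x)=(w(z)-w(x))^\top K(z)(w(z)-w(x)).\tag{5}
$$

*If $\theta\ne0$ and $\lambda,h$ are given by (2), then*

$$
F(z,\lambda,h)=\operatorname{sign}(\theta)\,L_{q,v}(z;x)+\frac\lambda2R_q(z;x)+\frac1{2\lambda}R_v(z;x).\tag{6}
$$

*Proof* With $K=K(x)$ we have $K(z)^{-1}=K^{-1}-K^{-1}\Delta K^{-1}+K^{-1}\Delta K(z)^{-1}\Delta K^{-1}$, which gives (4). Taking $q=v$ and using $\Delta w(x)=K(z)(w(x)-w(z))$ gives (5).

Put $H=q^\top w(x)$. Since $h=\theta u-w(x)$, the second quadratic form in (1) equals
$$R_v+2\theta(L_{q,v}-H)+\theta^2u^\top K(z)u.$$
Also $q^\top K(z)^{-1}q+u^\top K(z)u=R_q+2q^\top u$ and $\lambda q^\top u=|H|$. Substitution in (1) yields (6). ∎

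*Remark 1* Equations (5) and (6) display the mechanism. When the single number $q^\top w$ is small, the estimate heavily penalizes every change of the entire displacement field $w$.

No other choice of parameters in (1) avoids this. For $s=\pm1$ with $sH=|H|$, the difference $F(x,\lambda,h)-|H|$ is the squared $K^{-1}$-norm of $v+Kh-s\lambda q$, divided by $2\lambda$. Hence (2) is the only choice that touches at $x$, and no choice touches when $H=0$.

*Remark 2* By (6), $G_j((1+t)x;x)=(1-t)g_j(x)+O(t^2)$. So $(P_x)$ satisfies Slater's condition whenever it is defined and $x\in X$.

We now isolate one response. Write $H=H_{10}$ and $w(x)=K(x)^{-1}v^1$, and let $\lambda(x)$ be the corresponding parameter in (2).

**Assumption 1** *At the designs under consideration, all responses other than $H$ are nonzero.*

Near such designs $(P)$ is a smooth problem, once its first constraint is written as the pair

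$$
g_1^\pm(x):=\pm H(x)+\|Q^\top w(x)\|\le\bar v_1.\tag{7}
$$

Its usual KKT conditions are equivalent to (3). Let $(P^+)$ and $(P^-)$ be the problems in which only the indicated member of the pair is kept.

**Lemma 2** *Let $S\subset X$ be compact and satisfy Assumption 1. Suppose that $S$ contains no KKT point of $(P^+)$ or $(P^-)$. Then there is a constant $C$ such that, for every $x\in S$ with $H(x)\neq0$ and every solution $z$ of $(P_x)$,*

$$
\lambda(x)+\|w(z)-w(x)\|\le C\,(W(x)-W(z)).\tag{8}
$$

*Proof* Fix $\bar x\in S$ and a sign $s$. By compactness, it suffices to treat $x\in S$ near $\bar x$ with $\operatorname{sign}H(x)=s$. Write $\lambda=\lambda(x)$ and $\Gamma=W(x)-W(z)$.

The functions $g_1^s,g_2,\dots,g_c$ are homogeneous of degree $-1$. Hence the direction $\bar x$ strictly improves every active constraint of $(P^s)$, including the bounds. Since $\bar x$ is not a KKT point of $(P^s)$, Gordan's theorem gives a direction $y$ that strictly improves all active constraints to first order and has $W(y)=-1$.

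The functions $G_1-F_{10}$ and $G_j$, $j\neq1$, are smooth in $(z,x)$ near $(\bar x,\bar x)$. Using (6) for $F_{10}$, we obtain $\tau_0,c_0,C_0>0$, independent of $x$, such that for $0\le\tau\le\tau_0$

$$
x+\tau y\ge\varepsilon,\qquad G_j(x+\tau y;x)\le\bar v_j\ \ (j\ne1),\qquad G_1(x+\tau y;x)\le\bar v_1-c_0\tau+\frac{C_0\tau^2}{\lambda}.\tag{9}
$$

Since $\lambda$ is bounded above, we may take $\tau=c_1\lambda$ with a small constant $c_1>0$. The resulting point is feasible for $(P_x)$, so $\Gamma\ge c_1\lambda$.

Now let $r=\|w(z)-w(x)\|$, $\hat z=(x+z)/2$ and $v=v^1$. Choose $k_0>0$ with $K\succeq k_0I$ for all designs above $\varepsilon$. In particular, $r$ is bounded. Direct expansion gives

$$
\begin{aligned}
&\tfrac12v^\top w(x)+\tfrac12v^\top w(z)-v^\top w(\hat z)\\
&\qquad=\tfrac12\|w(x)-w(\hat z)\|_{K(x)}^2+\tfrac12\|w(z)-w(\hat z)\|_{K(z)}^2\ \ge\ \frac{k_0r^2}4 .
\end{aligned}
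$$

The function $G_1(\cdot;x)-v^\top w(\cdot)/(2\lambda)$ is convex. Therefore $G_1(\hat z;x)\le\bar v_1-k_0r^2/(8\lambda)$.

Take $\tau=c_2r$, with a constant $c_2>0$ so small that $\tau\le\tau_0$ and $C_0c_2^2\le k_0/8$. By (9) and convexity, the midpoint of $\hat z$ and $x+\tau y$ is feasible for $(P_x)$. Its volume is $W(z)+\frac34\Gamma-\frac12\tau$. Optimality of $z$ gives $c_2r\le\frac32\Gamma$, and (8) follows. ∎

So the method can move $w$ only in proportion to the volume it saves. Near a minimizer there may be too little volume left to save.

**Theorem 1** *Let $x^*$ be a KKT point satisfying Assumption 1, with $H(x^*)=0$ and $g_1(x^*)=\bar v_1$. For the smooth formulation (7), bounds included, assume linear independence of the active gradients, strict complementarity and the second-order sufficient condition. Assume also that $K(y)w(x^*)\ne0$ for some $y$ orthogonal to all active gradients.*

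*Then every neighborhood of $x^*$ contains a nonempty open set of feasible starts, with no vanishing response, from which every run fails.*

*Proof* The nondegeneracy conditions make $x^*$ a strict local minimizer and an isolated KKT point (Robinson 1980). Choose a closed ball $N$ centered at $x^*$ such that $S=X\cap N$ satisfies Assumption 1 and has $x^*$ as its only KKT point and its only minimizer of $W$.

A KKT point of $(P^\pm)$ in $S$ would be a KKT point of $(P)$ with a zero multiplier for one member of (7). This is impossible, because the multipliers at $x^*$ are unique and both are positive. Hence Lemma 2 applies.

Let $x^0\in S$ have a volume smaller than the minimum of $W$ on $X\cap\partial N$. Each segment $[x^k,x^{k+1}]$ is feasible and has volume at most $W(x^0)$, so the run stays in $S$. Summing (8) gives
$$\|w(x^k)-w(x^0)\|\le C\,(W(x^0)-W(x^*))\quad\text{for all }k.$$
The run therefore stays away from $x^*$, and so fails, whenever

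$$
\|w(x^0)-w(x^*)\|>C\,(W(x^0)-W(x^*)).\tag{10}
$$

By linear independence there is a feasible curve $x(\tau)=x^*+\tau y+O(\tau^2)$ along which the active constraints remain active. The KKT conditions give $W(x(\tau))-W(x^*)=O(\tau^2)$, whereas
$$w(x(\tau))-w(x^*)=-\tau K(x^*)^{-1}K(y)w(x^*)+O(\tau^2).$$
Thus (10) holds near $x(\tau)$ for small $\tau\ne0$. The points $(1+t)x(\tau)$, $t>0$, are interior to $X$. Finally, $H$ is a rational function with $\nabla H(x^*)\neq0$, so its zero set is nowhere dense. This gives the required open set. ∎

*Remark 3* The equality $H(x^*)=0$ only says that the upper and lower limits in (7) both bind, so it requires no symmetry. By the implicit function theorem, all hypotheses of Theorem 1 persist under small changes of $b^i,f,Q,v^j,\bar v_j$ and $\varepsilon$. They can hold only in the robust model, and Example 1 shows that they do occur.

## 3 A convergent approximation of the structural model

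Formula (6) suggests keeping the absolute value of the linear term and using a weight that cannot vanish. We also bound the remainders bar by bar. At the current design $x$, let

$$
\Sigma_i=2\sum_{\ell=0}^d\sigma_i(q^\ell)^2,\qquad
\kappa_j=\left(\frac{\sum_ix_i\sigma_i(v^j)^2}{\sum_ix_i\Sigma_i}\right)^{1/2},\qquad
\omega_{ij}=\frac{\kappa_j}2\Sigma_i+\frac{\sigma_i(v^j)^2}{2\kappa_j}.
$$

The two sums in $\kappa_j$ are positive, since $\sum_ix_i\sigma_i(a)^2=a^\top K(x)^{-1}a$. Hence $\omega_{ij}$ is smooth and semialgebraic for $x>0$. Define

$$
\widetilde G_j(z;x)=|L_{f,v^j}(z;x)|+\big\|(L_{q^\ell,v^j}(z;x))_{\ell=1}^d\big\|+\sum_i\omega_{ij}(x)\frac{(z_i-x_i)^2}{z_i},\tag{11}
$$

and let $(\widetilde P_x)$ be $(P_x)$ with $\widetilde G_j$ in place of $G_j$.

This is a second-order cone program. It needs $c$ cones for the norms and $m$ cones $(z_i-x_i)^2\le z_i\tau_i$, which all constraints share. Its coefficients come from the same linear systems as (2).

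**Proposition 1** *For $x,z>0$, the function $\widetilde G_j(z;x)$ is continuous, is convex in $z$, and satisfies $\widetilde G_j(z;x)\ge g_j(z)$, with equality at $z=x$.*

*Proof* Only the inequality needs proof. The first two terms of (11) add up to $\max_{a\in\mathcal A}L_{a,v^j}(z;x)$. For $a\in\mathcal A$, the Cauchy-Schwarz inequality gives $\sigma_i(a)^2\le\Sigma_i$. For any load $a$, (4) gives

$$
\begin{aligned}
R_a(z;x)&=\max_{y\in\mathbb R^n}\sum_i\Big[2(z_i-x_i)\sigma_i(a)(b^i)^\top y-z_i\big((b^i)^\top y\big)^2\Big]\\
&\le\sum_i\sigma_i(a)^2\frac{(z_i-x_i)^2}{z_i}.
\end{aligned}
$$

Again by (4),
$$a^\top K(z)^{-1}v^j-L_{a,v^j}\le\sqrt{R_aR_{v^j}}\le\frac{\kappa_j}2R_a+\frac1{2\kappa_j}R_{v^j}.$$
Combine these bounds and maximize over $a\in\mathcal A$. ∎

Let $x\in X$. Then $x$ is feasible for $(\widetilde P_x)$, which has a solution $x^+\in X$. For $0<t\le1$,

$$
\widetilde G_j((1+t)x;x)\le(1-t)\bar v_j+t^2\sum_i\omega_{ij}x_i,\tag{12}
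$$

so Slater's condition holds. Consequently there are $\mu_j\ge0$ and $a^j\in\mathcal A$ such that $x^+$ minimizes

$$
\Lambda(z,x)=W(z)+\sum_j\mu_j\Big[L_{a^j,v^j}(z;x)+\sum_i\omega_{ij}(x)\frac{(z_i-x_i)^2}{z_i}-\bar v_j\Big]\tag{13}
$$

over $z\ge\varepsilon$, and each term of the sum over $j$ vanishes at $z=x^+$. Put $\nu=\nabla_z\Lambda(x^+,x)$. Then $\nu\ge0$, and $\nu_i=0$ if $x_i^+>\varepsilon$.

Although the objective is linear, the method has a sufficient decrease property whose constant does not depend on the data.

**Lemma 3** *For every $x\in X$,*

$$
W(x)-W(x^+)\ge\sum_{i=1}^m\frac{(x_i^+-x_i)^2}{x_i}.\tag{14}
$$

*Proof* Up to a term independent of $z$, we have $\Lambda(z,x)=\sum_i(A_iz_i+\Omega_ix_i^2/z_i)$, where

$$
\Omega_i=\sum_j\mu_j\omega_{ij},\qquad A_i=1+\sum_j\mu_j\big(\omega_{ij}-\sigma_i(a^j)\sigma_i(v^j)\big).
$$

The arithmetic-geometric mean inequality gives $\omega_{ij}\ge|\sigma_i(a^j)\sigma_i(v^j)|$, so $A_i\ge1$. Eliminating $\Omega_i$ by means of $\nu_i=A_i-\Omega_i(x_i/x_i^+)^2$, we get

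$$
\Lambda(x,x)-\Lambda(x^+,x)=\sum_i\frac{A_i(x_i-x_i^+)^2+\nu_ix_i^+(x_i-x_i^+)}{x_i}.
$$

Now use $\nu_i(x_i-x_i^+)\ge0$, $\Lambda(x,x)\le W(x)$ and $\Lambda(x^+,x)=W(x^+)$. ∎

We need the following form of the Kurdyka-Łojasiewicz inequality.

**Theorem 2** *Let $\Psi$ be a proper, lower semicontinuous, semialgebraic function with a constant finite value $\Psi^*$ on a compact set $Z$. There are $\eta>0$ and a continuous concave function $\varphi:[0,\eta)\to[0,\infty)$, continuously differentiable with $\varphi'>0$ on $(0,\eta)$, such that*
$$\varphi'(\Psi(p)-\Psi^*)\,\|\zeta\|\ge1$$
*whenever $\operatorname{dist}(p,Z)<\eta$, $0<\Psi(p)-\Psi^*<\eta$, and $\zeta$ is a Fréchet subgradient of $\Psi$ at $p$.*

*Proof* See Bolte et al (2007) and Bolte et al (2014, Lemma 6). ∎

**Theorem 3** *For every instance of $(P)$ and every $x^0\in X$, let $x^{k+1}$ solve $(\widetilde P_{x^k})$. Then all iterates are feasible, $\sum_k\|x^{k+1}-x^k\|<\infty$, and the limit is a KKT point of $(P)$.*

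*Proof* Put $W_k=W(x^k)$ and $d_k=\|x^{k+1}-x^k\|$. The iterates lie in the compact set $\{x\in X\mid W(x)\le W_0\}$. By (14), $W_k$ decreases to a limit $W_\infty$, and $d_k^2\le W_0(W_k-W_{k+1})$.

By (12), a single $t\in(0,1]$ gives $\widetilde G_j((1+t)x^k;x^k)\le(1-t/2)\bar v_j$ for all $j$ and $k$. Evaluating (13) at this point shows that the multipliers satisfy $\sum_j\mu_j^k\bar v_j\le4W_0/t$.

Define $\Psi(z,x)=W(z)$ if $z,x\ge\varepsilon$ and $\widetilde G_j(z;x)\le\bar v_j$ for all $j$, and $\Psi=+\infty$ otherwise. This function is lower semicontinuous and semialgebraic. Let $\Lambda_k$ be (13) with the multipliers and loads of step $k$ held fixed. The smooth function
$$\Lambda_k(z,x)-\sum_i\nu_i^k(z_i-\varepsilon)$$
lies below $\Psi$ and touches it at $(x^{k+1},x^k)$. Its gradient there, $(0,\nabla_x\Lambda_k)$, is therefore a Fréchet subgradient of $\Psi$.

This subgradient has norm at most $Cd_k$. Indeed, the multipliers and loads are bounded, and the $x$-gradients of the linearization and of the last sum in (13) are smooth and vanish at $z=x$.

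If $W_k=W_\infty$ for some $k$, the sequence is eventually constant. Otherwise apply Theorem 2 to the set of accumulation points of $(x^k,x^{k-1})$, on which $\Psi=W_\infty$. With $\varphi_k=\varphi(W_k-W_\infty)$, concavity gives, for large $k$,

$$
\varphi_k-\varphi_{k+1}\ge\frac{W_k-W_{k+1}}{Cd_{k-1}}\ge\frac{d_k^2}{CW_0d_{k-1}}.
$$

Hence $2d_k\le d_{k-1}+CW_0(\varphi_k-\varphi_{k+1})$, and summation shows that $\sum_kd_k<\infty$.

Finally, take a subsequence along which the multipliers and loads converge. At step $k$,

$$
\nu_i=1-\sum_j\mu_j\sigma_i(a^j)\sigma_i(v^j)+\Omega_i\big(1-(x_i^k/x_i^{k+1})^2\big),
$$

and the last term tends to zero. Passing to the limit here and in the complementarity conditions gives (3). ∎

*Remark 4* The proof also covers a binding upper bound $U$, provided $(\widetilde P_x)$ has a Slater point for every feasible $x$, as in Assumption 2 of Canelas et al. Compactness then bounds the multipliers, and the inequality $\nu_i(x_i-x_i^+)\ge0$ still holds.

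## 4 Examples

Both examples are plane trusses with unit Young's modulus, and both concern the original subproblem $(P_x)$.

### 4.1 Failure from almost every start

*Example 1* There are two free nodes, $A=(0,0)$ and $B=(4/5,3/5)$, and four bars of unit length. Bars 1 and 2 join $A$ to supports at $(-1,0)$ and $(0,-1)$. Bar 3 joins $A$ to $B$, and bar 4 joins $B$ to a support at $(4/5,-2/5)$. Thus

$$
b^1=(1,0,0,0),\quad b^2=(0,1,0,0),\quad b^3=\tfrac15(-4,-3,4,3),\quad b^4=(0,0,0,1).
$$

The primary load $f=(1,-\frac34,0,0)$ acts at $A$. A horizontal perturbation of size at most $\delta$ acts at $B$, and the horizontal displacement of $B$ is limited to 1. So $c=d=1$, $v=(0,0,1,0)$, $Q=\delta v$ and $\bar v=1$.

**Theorem 4** *Let $0<\delta\le1$ and $0<\varepsilon\le\delta/2$. Example 1 has exactly one KKT point, its global minimizer, and this point satisfies the hypotheses of Theorem 1. From every feasible $x^0$ with $9x_1^0\ne16x_2^0$ and $3x_3^0\ne5x_4^0$, the run is infinite and converges to a design that is not a KKT point.*

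*Proof* We have $v=\sum_is_ib^i$ and $f=\sum_i\chi_is_ib^i$, with $s=(1,\frac34,\frac54,-\frac34)$ and $\chi=(1,-1,0,0)$. The $b^i$ form a basis. In the variables $p_i=s_i^2/x_i$,

$$
W=\sum_i\frac{s_i^2}{p_i},\qquad H=p_1-p_2,\qquad g=|H|+\delta\sum_ip_i,\qquad\theta=\frac{p_1-p_2}{p_1+p_2}.
$$

Feasibility implies $x_i>\delta s_i^2>\varepsilon$, so the lower bounds never bind. The problem is strictly convex in $p$, and hence has exactly one KKT point $x^*$.

With $a=tf+\delta v$, the stationarity conditions in (3) read $x_i^2=\mu(\delta+t\chi_i)s_i^2$. They hold with $p_1=p_2$ when $t=7\delta/25$, and $\mu$ is then fixed by $g=1$. The two constraints (7) have independent gradients and multipliers $\mu(1\pm t)/2>0$. The Hessian of the Lagrangian is $\operatorname{diag}(2/x_i^*)$. The tangent space has dimension two, and $K(y)w=\sum_iy_i(s_i/x_i)b^i\neq0$ for $y\ne0$. This verifies the hypotheses of Theorem 1. It also shows that Lemma 2 applies to the whole set $\{x\in X\mid W(x)\le W(x^0)\}$.

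Consider a step from $x$ to $z$ with $H(x)\ne0$. For the column $\delta v$, the estimate (1) equals $\delta v^\top K(z)^{-1}v$. For $f$ we have $(b^i)^\top h=(\theta\chi_i-1)s_i/x_i$. If $\mu>0$ now denotes the multiplier of $(P_x)$, its stationarity conditions are

$$
(1+2\delta\lambda+\lambda^2\chi_i^2)\frac{s_i^2}{z_i^2}=\frac{2\lambda}\mu+(1-\theta\chi_i)^2\frac{s_i^2}{x_i^2},\qquad i=1,\dots,4.\tag{15}
$$

Multiply the first two equations by $s_1^2$ and $s_2^2$ respectively, and subtract. Since $(1-\theta)p_1(x)=(1+\theta)p_2(x)$,

$$
(1+2\delta\lambda+\lambda^2)\big(p_1(z)^2-p_2(z)^2\big)=\frac{2\lambda}\mu(s_1^2-s_2^2)>0.
$$

Thus $H(z)>0$. The condition $9x_1^0\ne16x_2^0$ means $H(x^0)\ne0$, so the run is infinite.

By (8), $\sum_k\lambda(x^k)<\infty$ and $w(x^k)$ converges. Since $(b^i)^\top w=s_i/x_i$ and the iterates lie in a compact set, $x^k$ converges to some $x^\infty$.

Now let $J(x)=s_3^2/x_3^2-s_4^2/x_4^2$. Subtracting the last two equations of (15) gives $J(z)=J(x)/(1+2\delta\lambda)$. Therefore

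$$
J(x^\infty)=J(x^0)\prod_{k\ge0}\frac1{1+2\delta\lambda(x^k)}.
$$

The product is positive, and $3x_3^0\ne5x_4^0$ means $J(x^0)\ne0$. But $J(x^*)=0$, so $x^\infty\ne x^*$. ∎

By Theorem 3, the method of Section 3 converges to the global minimizer of this example from every feasible start.

### 4.2 The three-bar truss

*Example 2* We take the three-bar truss of Schmit (1960). A free node at the origin is joined to supports at $(-1,0)$, $(0,-1)$ and $(-\frac12,-\frac12)$, so that
$$b^1=(1,0),\qquad b^2=(0,1),\qquad b^3=(1,1).$$
All three stresses are limited to 1, that is, $v^j=b^j$ and $\bar v_j=1$. The load $f=(1,-1)$ is perpendicular to the middle bar, and it is perturbed in a disc, $Q=\delta I$. The value $\delta=0$ stands for the non-robust model.

In this example the vanishing response belongs to an inactive constraint, so Theorem 1 does not apply.

**Theorem 5** *Let $0\le\delta\le\frac12$ and $0<\varepsilon<1$. The optimal volume in Example 2 is at most $2+2\delta+\varepsilon$. For every $\xi>\varepsilon$ there is a feasible design $\bar x=(\bar\alpha,\bar\alpha,\xi)$ with the following property.*

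*Given $r>0$, every run starting sufficiently near $\bar x$ stays within distance $r$ of $\bar x$ and fails. If such a run is infinite, it converges with R-order at least $3/2$.*

*Proof* Use coordinates $x=(\alpha-\eta,\ \alpha+\eta,\ (\beta-\alpha)/2)$ and put $D=\det K=\alpha\beta-\eta^2$. The only response that can vanish is the nominal stress $H=H_{30}$ of the middle bar. With $w=K^{-1}b^3$,

$$
W=\frac{3\alpha+\beta}2,\quad w=\frac{(\alpha+\eta,\ \alpha-\eta)}D,\quad H=\frac{2\eta}D,\quad f^\top K^{-1}f=\frac{2\beta}D,\quad\lambda=\frac{|\eta|}\beta,
$$

$$
g_1=\frac{\beta+\eta+\delta\sqrt{(x_2+x_3)^2+x_3^2}}D .
$$

The function $g_2$ is obtained from $g_1$ by changing the sign of $\eta$. Hence

$$
\operatorname{sign}(\eta)\,(g_1-g_2)\ge2|\eta|/D.\tag{16}
$$

At $\eta=0$ we have $\partial_\eta g_1=-\partial_\eta g_2>0$, $g_3=\sqrt2\,\delta/\beta$, and

$$
g_1=g_2=\gamma(\alpha,\beta):=\frac1\alpha+\delta\sqrt{\frac{\alpha^{-2}+\beta^{-2}}2}.
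$$

Since $\beta>\alpha$, we have $1/\alpha\le\gamma\le(1+\delta)/\alpha$. So $(1+\delta,1+\delta,\varepsilon)$ is feasible, which proves the first claim. Define $\bar\alpha\in[1,1+\delta]$ by $\gamma(\bar\alpha,\bar\alpha+2\xi)=1$. At $\bar x$ only $g_1$ and $g_2$ are active.

We have $\partial_\alpha\gamma\le-\alpha^{-2}$ and $|\partial_\beta\gamma|\le\delta/(2\beta^2)\le\alpha^{-2}/4$. Thus the direction $(0.3,-1,0)$ in the coordinates $(\alpha,\beta,\eta)$ strictly decreases $W$, $g_1$ and $g_2$ to first order. By continuity, a neighborhood of $\bar x$ contains no KKT point.

For $x\in X$ put $\rho(x)=\sqrt{|\eta|}+1-g_1(x)$. We claim that, for $x\in X$ near $\bar x$ with $\eta\neq0$, every solution $z$ of $(P_x)$ satisfies

$$
\|z-x\|\le C\rho(x),\qquad\rho(z)\le C\rho(x)^{3/2}.\tag{17}
$$

Below, primes denote quantities at $z$, and $\rho=\rho(x)$. The constants $C$ do not depend on $x$, and $o(1)$ refers to $x\to\bar x$.

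*Step 1: the step is short.* The point $z$ lies in a fixed compact set, because $z\ge\varepsilon$ and $W(z)\le W(x)$. From $F_{30}(z;x)\le1$, (5) and (6) we get $\|w(z)-w(x)\|\le C\sqrt{|\eta|}$. Since $w_1-w_2=2\eta/D$ and $2/(w_1+w_2)=\beta-\eta^2/\alpha$, it follows that
$$|\eta'|+|\beta'-\beta|\le C\sqrt{|\eta|}.$$
Then $W(z)\le W(x)$ gives $\alpha'\le\alpha+C\rho$. Also $g_1(z)\le1\le g_1(x)+\rho$ gives $\gamma(\alpha',\beta)\le\gamma(\alpha,\beta)+C\rho$, and so $\alpha'\ge\alpha-C\rho$. This proves the first inequality in (17).

*Step 2: the two outer estimates have almost the same error.* The errors $E_j(z,x)=G_j(z;x)-g_j(z)$, $j=1,2$, are smooth near $(\bar x,\bar x)$, nonnegative, and zero at $z=x$. Their gradients are therefore $O(\|z-x\|)$. By mirror symmetry, $E_1=E_2$ when $\eta=\eta'=0$. Integrating along the segment that takes $(\eta',\eta)$ to $(0,0)$, we obtain

$$
|E_1-E_2|\le C\rho\,(|\eta|+|\eta'|).\tag{18}
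$$

*Step 3: both outer constraints of $(P_x)$ bind.* Let $\mu_1,\mu_2,\mu_3$ be multipliers of $(P_x)$. By Step 1 the lower bounds are inactive. Evaluating the Lagrangian at $x$ gives $\mu_3(1-g_3(x))\le W(x)-W(z)$, so $\mu_3\le C\rho$.

Put $\hat w=w(x)+w(z)$ and $y=(1/\hat w_1,\ 1/\hat w_2,\ -1/(\hat w_1+\hat w_2))$. Then $K(y)\hat w=0$, and hence

$$
\nabla_zR_{b^3}(z;x)^\top y=(w(x)-w(z))^\top K(y)\hat w=0 .
$$

By (6), the remaining part of $G_3$ has a bounded gradient. Moreover, $y$ tends to a positive multiple of $(1,1,-\frac12)$, which is the $\alpha$-direction. Stationarity along $y$ therefore shows that $\mu_1+\mu_2$ tends to the positive number $3/(2|\partial_\alpha\gamma|)$, evaluated at $\bar x$.

The parameter $h$ of $F_{30}$ is orthogonal to $f$, hence parallel to $(1,1)$. So $h^\top K(z)h$ does not depend on $\eta'$. By (1), stationarity in the $\eta$-direction reads

$$
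(\mu_1-\mu_2)\,\partial_\eta g_1(\bar x)+\mu_3\Big(\lambda\beta'+\frac{\alpha'}\lambda\Big)\frac{2\eta'}{D'^2}=o(1).
$$

Suppose that $\mu_2=0$. The second term is then negative and bounded away from zero. Hence $-\eta'\ge|\eta|/(C\rho)\ge|\eta|$ for $x$ near $\bar x$. By (16) and (18),

$$
G_1(z;x)-G_2(z;x)\le-2|\eta'|/D'+2C\rho|\eta'|<0 .
$$

This is impossible, because $\mu_1>0$ forces $G_1(z;x)=1$. The same argument with signs reversed excludes $\mu_1=0$.

*Step 4: conclusion.* Since $G_1=G_2=1$ at $z$, (16) and (18) give $|\eta'|\le C\rho(|\eta|+|\eta'|)$. For small $\rho$ this yields $|\eta'|\le C\rho|\eta|\le C\rho^3$. Also $1-g_1(z)=E_1\le C\rho^2$. This proves (17).

For $x^0$ sufficiently near $\bar x$, induction now shows that $\rho$ at least halves at each step and that the run has total length at most $2C\rho(x^0)$. Since $\rho(\bar x)=0$, the run stays in any prescribed neighborhood of $\bar x$. The order of convergence follows from (17). ∎

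As $\xi$ is arbitrary, the method can retain an arbitrarily heavy middle bar whose nominal stress is essentially zero. For $\delta=0$ the bar carries no force at $\bar x$, and reducing its volume to $\varepsilon$ would change no stress in the truss.

## 5 Conclusions

The designs at which the estimate of Beck et al is undefined cannot be dismissed as a set of measure zero. With exact subproblem solutions they can attract open sets of starts, and in Example 1 they attract almost every start. In the robust model, local failure persists under perturbation of the data. None of this contradicts the general convergence theorems of Beck et al and Canelas et al, whose continuity hypotheses fail at these designs. The estimate (11) removes the singularity, uses fewer cones, and makes the whole sequence converge to a KKT point of $(P)$.

Our results require $\varepsilon>0$, and they do not cover inexact solution of the subproblems. We have made no numerical comparison of the two estimates. In particular, we do not know whether jamming explains the slightly larger volumes that Canelas et al report for SPCA than for a direct solver. Example 2 relies on symmetry, so it remains open whether the original method succeeds from almost every start for non-robust problems with generic data.

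## References

Auslender A, Shefi R, Teboulle M (2010) A moving balls approximation method for a class of smooth constrained minimization problems. SIAM Journal on Optimization 20(6):3232–3259

Beck A, Ben-Tal A, Tetruashvili L (2010) A sequential parametric convex approximation method with applications to nonconvex truss topology design problems. Journal of Global Optimization 47(1):29–51

Bolte J, Pauwels E (2016) Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. Mathematics of Operations Research 41(2):442–465

Bolte J, Daniilidis A, Lewis A, Shiota M (2007) Clarke subgradients of stratifiable functions. SIAM Journal on Optimization 18(2):556–572

Bolte J, Sabach S, Teboulle M (2014) Proximal alternating linearized minimization for nonconvex and nonsmooth problems. Mathematical Programming 146:459–494

Boob D, Deng Q, Lan G (2022) Level constrained first order methods for function constrained optimization. arXiv:2205.08011

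Canelas A, Carrasco M, López J (n.d.) Robust truss optimization using the sequential parametric convex approximation method. Manuscript

Kuhn HW (1973) A note on Fermat's problem. Mathematical Programming 4:98–107

Marks BR, Wright GP (1978) A general inner approximation algorithm for nonconvex mathematical programs. Operations Research 26(4):681–683

Robinson SM (1980) Strongly regular generalized equations. Mathematics of Operations Research 5(1):43–62

Schmit LA (1960) Structural design by systematic synthesis. In: Proceedings of the Second Conference on Electronic Computation, ASCE, New York, pp 105–132

Svanberg K (1994) On the convexity and concavity of compliances. Structural Optimization 7:42–46

Svanberg K (2002) A class of globally convergent optimization methods based on conservative convex separable approximations. SIAM Journal on Optimization 12(2):555–573

Wolfe P (1972) On the convergence of gradient methods under constraint. IBM Journal of Research and Development 16(4):407–411

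Yu P, Pong TK, Lu Z (2021) Convergence rate analysis of a sequential convex programming method with line search for a class of constrained difference-of-convex optimization problems. SIAM Journal on Optimization 31(3):2024–2054
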